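# Exact Stability Criteria for Linear Set-Membership Filters: Worst-Case Noise and Random Noise on Convex Ranges

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Set-Membership Filter (SMF) is stable with respect to its initial condition if its estimate stays non-empty and the estimation gap, its Hausdorff distance from the true set, stays bounded. For linear time-invariant systems, Cong, Wang and Zhou stated a sufficient condition and a different necessary condition, and left convergence of the gap open. We determine exactly which systems are stable for all uniformly bounded noise ranges and all bounded initial conditions covering the observable part of the true initial set. The criterion also corrects the earlier sufficient condition.

We then consider random noises that fill fixed convex bodies, for instance with conditional densities bounded above and away from zero. The initial sets are bounded, and their observable projections contain the true observable state in their interiors. Almost surely, the gap is bounded for all such sets if and only if the unobservable subsystem is marginally stable. It tends to zero for all of them if and only if the system is detectable. No reachability is assumed.

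For polytopic or strictly convex ranges, we also characterize when the gap vanishes in finite time, and find its exact exponential rate for detectable systems. The rate formula excludes one configuration of unreachable eigenvalues, in which we show that exponential decay can fail.

## 1. Introduction

A Set-Membership Filter (SMF) computes the states that are compatible with a model, with bounds on the noises, and with the measurements. For unrelated noises, the classical prediction–update recursion returns this set exactly when it starts from the true initial set [2]. In practice it starts from a guess, called the initial condition. The Hausdorff distance between the resulting estimate and the true set is the *estimation gap*. The filter is *stable with respect to (w.r.t.) the initial condition* if the estimate remains non-empty and the gap remains bounded.

Cong, Wang and Zhou [1] introduced this notion and studied it through their Observation-Information Tower (OIT). They proved stability for detectable systems when the initial condition covers the observable part of the true initial set. Their main criterion [1, Theorem 2] replaces detectability by a weaker matrix condition, and [1, Proposition 2] states that marginal stability of the unobservable subsystem is necessary. They also saw the gap converge to zero in simulations, and left the proof open. The closest later result known to us is by Li et al. [3], who give a sufficient rank condition for bounded estimates in distributed filtering with marginally stable unobservable modes.

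Random noise has been exploited in two neighboring problems. In set-membership identification, the feasible set of a constant parameter shrinks to a point under persistent excitation when the noise approaches the boundary of its range [4, 5]. The feasible set of a state driven by process noise need not shrink in this way. For Bayes filters, forgetting can be proved by coupling [6] or by waiting for a special string of observations [7]. Those results compare distributions, and close distributions can have distant supports. We borrow all three ideas, but none of these results controls the estimation gap.

Two issues therefore remain.

- **Exact stability condition:** The known conditions do not meet when there are unobservable eigenvalues on the unit circle.
- **Asymptotic stability:** It is not known when the gap tends to zero, or how fast.

We address both by working with entire feasible trajectories. The contributions are as follows.

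- We give a necessary and sufficient algebraic condition for stability over all uniformly bounded noise ranges, under the covering hypothesis of [1] (Theorem 1). The condition of [1, Theorem 2] turns out to be neither sufficient nor necessary in the marginal case. The detectable case of [1] is unaffected.
- For random noises filling fixed convex bodies (Assumption 2) and initial sets that contain the true observable state in the sense of Definition 2, we prove two almost sure equivalences (Theorem 2). Bounded gaps are equivalent to marginal stability of the unobservable subsystem, and vanishing gaps are equivalent to detectability.
- If in addition each range is a polytope or strictly convex, we characterize forgetting in finite time. We also find the exact rate for detectable systems, unless the observable subsystem has unreachable eigenvalues both with $|\lambda|=1$ and with $0<|\lambda|<1$ (Theorem 3).

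Section 2 states the model and three problems, and Section 3 develops the tools. Sections 4–6 treat the problems in turn, Section 7 contains examples, and Section 8 concludes. The longer proofs are in the appendices.

**Notation:** Time intervals consist of integers. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\oplus$ for the Minkowski sum, $d_{\rm H}$ for the Hausdorff distance, and $\rho(\cdot)$ for the spectral radius, which is $0$ for an empty matrix. A matrix is *marginally stable* if its powers are bounded. A *convex body* is a compact convex set with non-empty interior. The letter $c$ denotes deterministic positive constants. The letter $K$ denotes finite constants that may depend on the noise realization and the initial sets, but not on time. Both may change from line to line.

## 2. System Model and Problem Description

### 2.1 Linear SMF with Two Initial Sets

Consider
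$$x_{k+1}=Ax_k+Bw_k,\qquad y_k=Cx_k+v_k,\qquad k\ge0,\tag{1}$$
with $x_k\in\mathbb R^n$, $w_k\in W_k\subset\mathbb R^p$ and $v_k\in V_k\subset\mathbb R^m$. Put $\omega_k=(w_k,v_k)$ and $\Omega_k=W_k\times V_k$. With $X_k=\{x:y_k-Cx\in V_k\}$, the classical SMF started from a set $S$ is
$$Z_0(S)=S\cap X_0,\qquad Z_k(S)=\big(AZ_{k-1}(S)\oplus BW_{k-1}\big)\cap X_k .\tag{2}$$
For two initial sets $S$ and $\hat S$, let
$$d_k=d_{\rm H}\big(Z_k(\hat S),Z_k(S)\big).$$

**Assumption 1 (Bounded and Unrelated Uncertainties).** The ranges $W_k,V_k$ are non-empty and have uniformly bounded diameters. The true initial set $S\ni x_0$ is bounded. Every combination of an initial state and noise values from these sets is possible.

Under Assumption 1, $Z_k(S)$ is the true set [2], and $d_k$ is the estimation gap of the initial condition $\hat S$.

Fix an observability decomposition
$$PAP^{-1}=\begin{bmatrix}A_o&0\\A_{21}&A_{\bar o}\end{bmatrix},\qquad PB=\begin{bmatrix}B_o\\B_{\bar o}\end{bmatrix},\qquad CP^{-1}=\begin{bmatrix}C_o&0\end{bmatrix},\tag{3}$$
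where $(A_o,C_o)$ is observable of dimension $n_o$. Let $P_o$ consist of the first $n_o$ rows of $P$, so that $\ker P_o$ is the unobservable subspace. Detectability means $\rho(A_{\bar o})<1$.

Let $R$ be the reachable subspace of $(A_o,B_o)$. An *unreachable eigenvalue* always means an eigenvalue of the map induced by $A_o$ on $\mathbb R^{n_o}/R$. By pole placement, fix $F$ such that $A_F=A_o+B_oF$ is nilpotent on $R$.

### 2.2 Problem Description: Worst-Case and Almost Sure Stability

**Definition 1 (Worst-Case Stability).** An *instance* consists of sets and realizations satisfying Assumption 1, together with a bounded $\hat S$ such that $P_o\hat S\supseteq P_oS$. The SMF is *worst-case stable* if, in every instance, all estimates are non-empty and $\sup_kd_k<\infty$.

This is the property that [1, Theorem 2] asserts under the condition
$$\lim_{k\to\infty}\Big(A_{\bar o}^k+\sum_{i=0}^{k-1}A_{\bar o}^{k-1-i}A_{21}\Big)<\infty .\tag{4}$$

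**Problem 1 (Exact Criterion).** For which $(A,B,C)$ is the SMF worst-case stable?

For the other two problems the noises are random. The filter is still (2) and uses no distributional information.

**Assumption 2 (Random Noises Filling Convex Ranges).** The ranges $W_k=W$ and $V_k=V$ are convex bodies. Write $\Omega=W\times V$ and $\eta_k=\operatorname{dist}(\omega_k,\partial\Omega)$. There are $c_1,c_2,\kappa_1,\kappa_2>0$ such that, for all $k$, $\omega\in\Omega$ and $\varepsilon\in(0,1]$,
$$\mathbb P\big(\|\omega_k-\omega\|<\varepsilon\mid\omega_0,\dots,\omega_{k-1}\big)\ge c_1\varepsilon^{\kappa_1},\qquad \mathbb P(\eta_k\le\varepsilon)\le c_2\varepsilon^{\kappa_2}.$$

Independence is not required. The assumption holds whenever the conditional densities are bounded above and away from zero on $\Omega$, as for independent uniform noises. It does require the noise bounds to be tight.

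**Definition 2 (Proper Initial Set).** A bounded set $S$ is *proper* if $P_ox_0$ lies in the interior of $P_oS$. When $(A_o,B_o)$ is stabilizable, we require only $P_ox_0\in P_oS$.

For example, let $x_0$ have a density on a convex body $S$. Then, almost surely, $S$ and every bounded $\hat S$ with $P_o\hat S\supseteq P_oS$ are proper.

**Problem 2 (Almost Sure Stability).** Under Assumption 2, when is $d_k$ bounded for all proper pairs $(S,\hat S)$, and when does it tend to zero?

**Problem 3 (Forgetting Rate).** How fast does $d_k$ decay, and when does it vanish in finite time?

## 3. Feasible Paths and Gates

We describe each trajectory that explains the measurements by its deviation from the true trajectory.

**Definition 3 (Feasible Path).** A *path* is a sequence $\pi_j=(\xi_j,\delta_j)$ with $\xi_{j+1}=A_o\xi_j+B_o\delta_j$. Put $\Lambda\pi_j=(\delta_j,-C_o\xi_j)$. The path is *feasible* on an interval if $\omega_j+\Lambda\pi_j\in\Omega_j$ at every time $j$ of that interval. A *lift* of the path is a sequence with $e_{j+1}=Ae_j+B\delta_j$ and $P_oe_0=\xi_0$. We write $Pe_j=(\xi_j,z_j)$.

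Unrolling (2) gives
$$Z_k(S)-x_k=\{e_k:\ e\text{ is a lift of a path feasible on }[0,k],\ e_0\in S-x_0\}.\tag{5}$$
The zero path is feasible, so $Z_k(S)\neq\emptyset$ whenever $P_ox_0\in P_oS$. Non-emptiness is therefore automatic in all three problems, and each $d_k$ is finite.

Part (i) of the next lemma is a version for paths of the OIT bound [1, Theorem 1].

**Lemma 1 (Boundedness and Translation).**

(i) On any $n$ consecutive times, a path is a fixed linear function of the values of $\Lambda\pi$ at those times. Hence there is $M$, independent of the initial sets, such that a path feasible on an interval of at least $n$ times satisfies $\|\pi_j\|\le M$ there.

(ii) Let $S$ be bounded with $P_ox_0\in P_oS$, and let $\hat S=S+u$ with $u\in\ker P_o$. Then $d_k=\|A^ku\|$.

*Proof.* By observability, $n$ consecutive inputs and outputs determine the states linearly. Feasibility bounds $\|\Lambda\pi_j\|$ by the diameter of $\Omega_j$, which proves (i). For (ii), equation (5) gives $Z_k(\hat S)=Z_k(S)+A^ku$. Thus $d_k\le\|A^ku\|$, and comparing support functions in the direction $A^ku$ gives equality. ∎

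In the rest of this section, $W$ and $V$ are fixed convex bodies. We call the ranges *regular* if each of them is a polytope or is strictly convex. This covers full-dimensional constrained zonotopes and ellipsoids. A *word* is a finite sequence of noise values.

**Lemma 2 (Pinning Word).** Let $Y$ be $\mathbb R^{n_o}$ or $R$. There is a word $\omega^\circ\in\Omega^{2n}$ with the following properties. Suppose that the noise word on $[t,t+2n)$ is within $\varepsilon\le1$ of $\omega^\circ$, and that $\pi$ is feasible there with states in $Y$.

(i) $\|\xi_{t+n}\|\le c\sqrt\varepsilon$.

(ii) If the ranges are regular, there is a path $\pi'$, feasible on the same interval with states in $Y$, that equals $\pi$ on $[t+n,t+2n)$ and satisfies $\|\xi'_t\|\le\phi(\varepsilon)$. Here $\phi$ is a fixed function with $\phi(\varepsilon)\to0$ as $\varepsilon\to0$.

*Proof.* See Appendix A. ∎

When $\omega_j$ is interior to $\Omega$, define the gauge
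$$g_j(\pi)=\inf\{s>0:\Lambda\pi_j\in s(\Omega-\omega_j)\}.$$
It is subadditive and positively homogeneous, and $g_j(\pi)\le\|\Lambda\pi_j\|/\eta_j$. Feasibility at time $j$ means $g_j(\pi)\le1$.

The next result provides intervals on which one can pass from the true trajectory to any other trajectory whose deviation lies in $R$.

**Proposition 1 (Existence of Gates).** There are $H\ge1$ and a non-empty open set $\mathcal G\subset(\operatorname{int}\Omega)^{3n}$ with the following property. Suppose that the noise word on $I=[t,t+3n)$ lies in $\mathcal G$. Then, for every path $\pi$ on $I$ with states in $R$, there is a path $\pi'$ on $I$ that has $\xi'_t=0$, equals $\pi$ at the last $n$ times, and satisfies
$$\max_{j\in I}g_j(\pi')\le H\max_{j\in I}g_j(\pi).$$
For regular ranges one can take $H=1$.

We call such an interval a *gate*. The path $\pi'$ extends by zero before the gate and by $\pi$ after it.

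*Proof.* Fix $\bar\eta>0$ smaller than the inradius of $\Omega$, and take $\omega^\circ$ from Lemma 2 with $Y=R$. Let $\mathcal G$ consist of the words in $(\operatorname{int}\Omega)^{3n}$ whose first $n$ entries are at distance more than $\bar\eta$ from $\partial\Omega$, and whose remaining part is at distance less than $\varepsilon$ from $\omega^\circ$.

If $\max_Ig_j(\pi)=0$, then $\pi=0$ by Lemma 1. Otherwise, rescale so that this maximum is $1$. By reachability, any $\xi\in R$ can be reached from $0$ during $[t,t+n)$ with gauge at most $c\|\xi\|/\bar\eta$. Steering to $\xi_{t+n}$ and then following $\pi$ gives $H=\max\{1,cM/\bar\eta\}$.

For regular ranges, first replace $\pi$ on $[t+n,t+3n)$ by the path of Lemma 2(ii), and then steer to its initial state. Choosing $\varepsilon$ with $c\phi(\varepsilon)\le\bar\eta$ gives $H=1$. ∎

## 4. Worst-Case Stability Analysis

This section solves Problem 1. The matrices $CA^jB$, $j\ge0$, are the Markov parameters. By observability, they all vanish exactly when $B_o=0$.

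**Theorem 1 (Exact Stability Criterion).** The SMF is worst-case stable if and only if $A_{\bar o}$ is marginally stable and at least one of the following holds.

(a) For every complex $\lambda$ with $|\lambda|=1$,
$$\operatorname{rank}[A-\lambda I\ \ B]=\operatorname{rank}[A_o-\lambda I\ \ B_o]+\operatorname{rank}(A_{\bar o}-\lambda I).$$

(b) $B_o=0$ and, for every complex $\lambda$ with $|\lambda|=1$,
$$\operatorname{rank}(A-\lambda I)=\operatorname{rank}(A_o-\lambda I)+\operatorname{rank}(A_{\bar o}-\lambda I).$$

(c) $A_o$ is nilpotent and exactly one Markov parameter is non-zero.

Moreover, the diameter of $Z_k(\hat S)$ is bounded in $k$ in every instance if and only if $A_{\bar o}$ is marginally stable and (a) holds.

*Proof.* See Appendix B. ∎

**Remark 1.** The conditions do not depend on $P$. The ranks need only be checked at eigenvalues of $A_{\bar o}$, so detectability implies (a). The condition in [3, Theorem 1] requires the whole range of $[A_{21}\ B_{\bar o}]$ to lie in $\operatorname{ran}(A_{\bar o}-\lambda I)$. Condition (a) is a coordinate-free relaxation of it, and Theorem 1 adds the converse for a single filter.

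**Remark 2.** Like (4), the criterion concerns all noise ranges at once, and a particular range may behave better. The necessity proof uses only compact ranges. If at least two Markov parameters are non-zero and $\dim C_oR\ge2$, it needs only points and line segments. For these systems the criterion remains exact when all ranges and initial sets are convex.

## 5. Almost Sure Stability Analysis

In the worst case, the measurements can keep two families of trajectories apart forever. Under Assumption 2, gates recur, and every feasible path can be followed closely by one that starts near the true state.

**Proposition 2 (Shadowing).** Let Assumption 2 hold. There are deterministic $\rho_0\in[0,1)$ and $\beta\in(0,1/2]$ with the following property. Put $T_k=k^\beta$ if some unreachable eigenvalue has modulus one, and $T_k=k-\sqrt k$ otherwise. Almost surely, for each $\rho\in(\rho_0,1)$ and all large $k$, every path $\pi$ feasible on $[0,k]$ has a companion $\pi'$, feasible on $[0,k]$, such that
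$$\|\xi'_0\|\le\varepsilon_k,\qquad \|\pi_j-\pi'_j\|\le K\rho^{\min\{j,T_k\}}\quad(0\le j\le k).\tag{6}$$
Here $\varepsilon_k\to0$, and $K$, $\varepsilon_k$ and the threshold on $k$ do not depend on $\pi$. If $(A_o,B_o)$ is stabilizable, then $\xi_0'=0$.

*Proof.* See Appendix C. ∎

This gives the solution to Problem 2.

**Theorem 2 (Almost Sure Stability Criteria).** Under Assumption 2, the following hold with probability one.

(i) The gap is bounded for all proper pairs if and only if $A_{\bar o}$ is marginally stable.

(ii) The gap tends to zero for all proper pairs if and only if $(A,C)$ is detectable. In that case, $d_k=O(\sigma^{k^\beta})$ for a deterministic $\sigma<1$. If also no unreachable eigenvalue has modulus one, then $d_k=O(\sigma^k)$.

*Proof.* For necessity, take a ball $S$ centered at $x_0$ and $\hat S=S+u$ with $u\in\ker P_o$. Both sets are proper, and $d_k=\|A^ku\|$ by Lemma 1(ii).

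For sufficiency, represent a point of $Z_k(\hat S)$ by a path $\pi$ and a lift $e$ as in (5). Take $\pi'$ from Proposition 2. Since $S$ is proper, $\xi_0'\in P_o(S-x_0)$ for all large $k$, uniformly in $\pi$. Thus $\pi'$ has a lift $e'$ with $e_0'\in S-x_0$, and $x_k+e_k'\in Z_k(S)$. By (3),
$$z_k-z_k'=A_{\bar o}^k(z_0-z_0')+\sum_{j<k}A_{\bar o}^{k-1-j}[A_{21}\ B_{\bar o}](\pi_j-\pi_j').\tag{7}$$
The same argument applies with $S$ and $\hat S$ exchanged. Hence, for large $k$,
$$d_k\le K\Big(\rho^{T_k}+\|A_{\bar o}^k\|+\sum_{j<k}\|A_{\bar o}^{k-1-j}\|\,\rho^{\min\{j,T_k\}}\Big).$$

If $A_{\bar o}$ is marginally stable, this is at most $K(1+\sum_j\rho^j+k\rho^{T_k})$, which is bounded.

If $(A,C)$ is detectable, choose $\rho$ with $\max\{\rho_0,\rho(A_{\bar o})\}<\rho<1$. Then $\|A_{\bar o}^i\|\le c\rho^i$. Since $k-1-j+\min\{j,T_k\}\ge T_k-1$ for $j<k$, we obtain
$$d_k\le Kk\rho^{T_k}.\tag{8}$$
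Any $\sigma\in(\rho,1)$ gives (ii). ∎

**Remark 3.** Part (i) says that the necessary condition of [1, Proposition 2] is almost surely sufficient, whatever $A_{21}$ and $B_{\bar o}$ are. Part (ii) answers the question of asymptotic stability raised in [1] for noises satisfying Assumption 2.

**Remark 4.** Following the idea behind the OIT-inspired filter of [1], one may start from $P^{-1}(\mathbb R^{n_o}\times E)$ with $E$ non-empty and bounded. By Lemma 1(i), the estimates for $k\ge n$ equal those from one fixed proper set. The bounds above then apply for $k\ge n$ without any knowledge of $x_0$.

## 6. Exact Forgetting Rate

We now turn to Problem 3. Let $\rho_s$ be the largest modulus of an unreachable eigenvalue in the open unit disc, with $\rho_s=0$ if there is none. Set
$$\rho_*=\max\{\rho(A_{\bar o}),\rho_s\}.$$

**Theorem 3 (Forgetting Rate).** Let Assumption 2 hold with regular ranges. The following hold with probability one.

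(i) The gap is eventually zero for every proper pair if and only if $\rho_*=0$.

(ii) Let $(A,C)$ be detectable. Suppose that $\rho_s=0$, or that no unreachable eigenvalue has modulus one. Then
$$\max_{S,\hat S\ \text{proper}}\ \limsup_{k\to\infty}d_k^{1/k}=\rho_* ,$$
where the maximizing pair may depend on the realization.

(iii) Let $(A,C)$ be observable and $(A,B)$ reachable. There is a random time $\tau$ with an exponentially decaying tail such that $Z_k(S)=Z_k(\{x_0\})$ for all $k\ge\tau$ and all $S\ni x_0$.

*Proof.* See Appendix D. ∎

**Remark 5.** The rate $\rho_*$ depends neither on the sizes of the ranges nor on the noise law. Modes that are both observable and reachable do not enter it. Example 4 shows that the spectral restriction in (ii) cannot be dropped.

## 7. Examples

### 7.1 Comparison with the Earlier Criterion

**Example 1 (Condition (4) Is Neither Sufficient nor Necessary).** Take $P=I$ and
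$$A=\begin{bmatrix}2&0\\0&1\end{bmatrix},\quad B=\begin{bmatrix}1\\1\end{bmatrix},\quad C=[1\ \ 0],\quad W=V=[-1,0].$$
Here $A_{21}=0$ and $A_{\bar o}=1$, so (4) holds. Let the true state and noises be zero, $S=\{0\}$ and $\hat S=[0,1]\times\{0\}$.

The measurements confine the first coordinate to $[0,1]$. From the origin, any negative process noise violates this constraint, so $Z_k(S)=\{0\}$. From $(1,0)$, the constant noise $-1$ is feasible and gives $(1,-k)\in Z_k(\hat S)$. Hence $d_k\ge k$.

The proof in [1] compares two trajectories driven by the same process noise. Here no trajectory from $S$ with that noise agrees with the measurements. Under independent uniform noises, by contrast, the same system has an almost surely bounded gap by Theorem 2.

Conversely, take $A=\left[\begin{smallmatrix}1/2&0\\1&1\end{smallmatrix}\right]$, $B=[1\ \ {-2}]^{\rm T}$ and $C=[1\ \ 0]$. Condition (4) fails with $P=I$, while (a) holds and the SMF is worst-case stable.

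**Example 2 (The Systems Simulated in [1]).** Let $B=[0.5\ \ 1]^{\rm T}$, with independent uniform noises on $[-1,1]$. For $A=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$ and $C=[1\ \ 0]$, Theorem 3(iii) explains the exact coincidence of estimates reported there. For $A=\left[\begin{smallmatrix}0.5&1\\0&1\end{smallmatrix}\right]$ and $C=[0\ \ 1]$, Theorem 3(ii) proves the reported exponential decay, with $\rho_*=0.5$.

### 7.2 The Role of the Hypotheses

In both examples below, $B=0$ and the noises are independent and uniform on $[-1,1]$.

**Example 3 (The Interior Condition).** Let $A=2$, $C=1$, $S=\{x_0\}$ and $\hat S=x_0+[-1,1]$. Then
$$d_k\ge\min\Big\{2^k,\ \min_{j\le k}2^{k-j}(1+v_j)\Big\}.$$
A union bound gives $\mathbb P(d_k<\varepsilon)\le\varepsilon$ for $\varepsilon\le1$, so $\mathbb P(d_k\to0)=0$. Thus the interior condition in Definition 2 cannot be omitted for all systems.

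**Example 4 (Subexponential Forgetting).** Let $A=\operatorname{diag}(1,1/2)$ and $C=[1\ \ 1]$, so that $\rho_*=1/2$. Put $S_s=x_0+[-3,3]\times[-s,s]$. By Borel–Cantelli, there is almost surely $a\in(0,1/2]$ with $2a\,2^{-j}\le1-|v_j|$ for all $j$. For $s\in\{a,2a\}$, the largest first coordinate in $Z_k(S_s)-x_k$ is
$$m_k(s)=\min_{j\le k}\,(1+v_j+s2^{-j}).$$
The gap for the pair $(S_a,S_{2a})$ is at least $m_k(2a)-m_k(a)\ge a2^{-k}$.

Fix an integer $L\ge2$. Consider the event that $1+v_j<1/k$ for some $j\in(k/2,k]$ and $1+v_j>2/k$ for all $j\in(k,Lk]$. Its probability has a positive limit. These events are independent along $k=(2L)^i$, so infinitely many occur.

On such an event with $k$ large, neither minimum changes during $(k,Lk]$, and $d_{Lk}\ge a2^{-k}$. Since $L$ is arbitrary and $d_k\to0$ by Theorem 2, we get $\limsup_kd_k^{1/k}=1$ almost surely.

## 8. Conclusion

We have characterized worst-case stability of the classical linear SMF over all uniformly bounded noise ranges. For proper initial sets and random noises filling convex bodies, the almost sure criteria are simpler: marginal stability of the unobservable subsystem for a bounded gap, and detectability for a vanishing gap. For regular ranges, $\rho_*$ decides finite-time forgetting and, under the hypotheses of Theorem 3(ii), gives the exact rate. We have not treated the worst-case criterion for one prescribed pair of ranges, or random noises with non-tight bounds.

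## Appendix A. Proof of Lemma 2

Take $t=0$. Let $\mathcal L\subset(\mathbb R^p\times\mathbb R^m)^{2n}$ be the linear space of sequences $\Delta=(\Lambda\pi_j)_{j<2n}$ of paths with states in $Y$. By Lemma 1(i), $\Delta$ determines its path linearly.

A word has $4n$ *slots*, one process noise and one measurement noise at each time. Let $U_i\in\{W,V\}$ be the range of slot $i$. Let $\mathcal A_i$ be the projection of $\mathcal L^\perp$ to that slot, let $Q_i$ be the orthogonal projection onto $\mathcal A_i$, and put $Q=\operatorname{diag}(Q_i)$.

*Step 1: The middle state depends only on $Q\Delta$.* A vector supported in slot $i$, with entry in $\ker Q_i$, is orthogonal to $\mathcal L^\perp$ and so belongs to $\mathcal L$. It vanishes on $[0,n)$ or on $[n,2n)$. By Lemma 1(i), its path vanishes on that half, and in either case $\xi_n=0$. Such vectors span $\ker Q$. Therefore
$$\ker Q\subseteq\mathcal L,\qquad\|\xi_n\|\le c\|Q\Delta\|\quad(\Delta\in\mathcal L).\tag{A.1}$$

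*Step 2: Choice of the word.* Let $h_i$ be the support function of $Q_iU_i$ on $\mathcal A_i$. Alexandrov's theorem states that a finite convex function on a Euclidean space has a second-order Taylor expansion almost everywhere [8, Section 6.4]. Each map $a\mapsto a_i$ from $\mathcal L^\perp$ to $\mathcal A_i$ is onto. We can thus fix $a\in\mathcal L^\perp$ such that every $h_i$ has such an expansion at $a_i$.

The gradient $u_i=\nabla h_i(a_i)$ belongs to $Q_iU_i$ and satisfies $h_i(a_i)=\langle a_i,u_i\rangle$. We have
$$h_i(a_i+b)\le\langle a_i+b,u_i\rangle+c\|b\|^2\qquad(b\in\mathcal A_i).$$
For small $b$ this follows from the expansion, and for the remaining $b$ from Lipschitz continuity, after enlarging $c$. For $u\in Q_iU_i$, the left side is at least $\langle a_i+b,u\rangle$. Taking $b=(u-u_i)/(2c)$ yields
$$\|u-u_i\|^2\le4c\,\langle a_i,u_i-u\rangle.\tag{A.2}$$
Choose $\omega_i^\circ\in U_i$ with $Q_i\omega_i^\circ=u_i$.

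*Step 3: Proof of (i).* Let $\omega$ be the noise word, and let $\Delta$ belong to the feasible path. Apply (A.2) with $u=Q_i(\omega_i+\Delta_i)$ and sum over the slots. Since $Qa=a$ and $\langle a,\Delta\rangle=0$,
$$\|Q(\omega+\Delta-\omega^\circ)\|^2\le4c\,\langle a,\omega^\circ-\omega\rangle\le4c\|a\|\varepsilon.\tag{A.3}$$
Thus $\|Q\Delta\|\le c\sqrt\varepsilon$, and (A.1) gives (i).

*Step 4: Proof of (ii).* We claim that points $u\in Q_iU_i$ tending to $u_i$ have preimages in $U_i$ tending to $\omega_i^\circ$. This is trivial if $Q_i=0$. Otherwise there are two cases.

- If $U_i$ is a polytope, so is $Q_iU_i$. Every $u\in Q_iU_i$ near $u_i$ then equals $(1-s)u_i+s\tilde u$ with $\tilde u\in Q_iU_i$ and $0\le s\le c\|u-u_i\|$. Take the same convex combination of $\omega_i^\circ$ and a preimage of $\tilde u$.
- If $U_i$ is strictly convex, note that $Q_iU_i$ is not a point, so (A.2) forces $a_i\ne0$. Every preimage of $u_i$ maximizes $\langle a_i,\cdot\rangle$ on $U_i$. Hence $\omega_i^\circ$ is the only preimage, and compactness proves the claim.

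By the claim and (A.3), for each slot in the first half we can choose $\omega_i'\in U_i$ with $Q_i\omega_i'=Q_i(\omega_i+\Delta_i)$ and $\|\omega_i'-\omega_i^\circ\|\to0$ uniformly as $\varepsilon\to0$. Put $\Delta_i'=\omega_i'-\omega_i$ in these slots, and $\Delta_i'=\Delta_i$ in the others.

Then $\Delta'-\Delta\in\ker Q\subseteq\mathcal L$, so $\Delta'$ belongs to a feasible path $\pi'$ with states in $Y$. Lemma 1(i) on the second half shows that $\pi'=\pi$ there. On the first half, it shows that $\xi_0'\to0$ uniformly. ∎

## Appendix B. Proof of Theorem 1

By counting kernel dimensions in the block triangular form (3), the equality in (a) is equivalent to
$$[A_{21}\ B_{\bar o}]\,\ker[A_o-\lambda I\ \ B_o]\subseteq\operatorname{ran}(A_{\bar o}-\lambda I).\tag{B.1}$$
The equality in (b) is the same statement with $B$ replaced by zero.

When $B_o\neq0$, let $G=CA^{r-1}B$ be the first non-zero Markov parameter. Every lift satisfies
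$$Ce_{j+r}=CA^re_j+G\delta_j.\tag{B.2}$$
If $G$ is the only non-zero Markov parameter, then, with $\delta_j=0$ for $j<0$,
$$Ce_j=CA^je_0+G\delta_{j-r}.\tag{B.3}$$

### Sufficiency

Let $A_{\bar o}$ be marginally stable. It suffices to consider $k\ge n$.

*Condition (a).* Let $f$ be a row vector with $fA_{\bar o}=\lambda f$ and $|\lambda|=1$. By (B.1), there is a row vector $h$ with $f[A_{21}\ B_{\bar o}]=h[A_o-\lambda I\ \ B_o]$. Along every lift,
$$fz_{j+1}-h\xi_{j+1}=\lambda(fz_j-h\xi_j).$$
Lemma 1(i) and boundedness of the initial sets therefore bound $fz_k$ uniformly over the lifts in (5).

The unit-circle eigenvalues of $A_{\bar o}$ are semisimple, so these functionals determine the corresponding spectral component of $z_k$. The remaining component obeys a Schur stable recursion with bounded input. Thus $Z_k(S)-x_k$ and $Z_k(\hat S)-x_k$ lie in a fixed ball. This bounds both the diameters and the gap.

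*Condition (b).* Since $B_o=0$, the measurements do not constrain the $\delta_j$. Hence
$$Z_k(S)-x_k=Y_k(S)\oplus\bigoplus_{j<k}A^{k-1-j}B(W_j-w_j),$$
where $Y_k(S)$ is the right side of (5) with $B$ replaced by zero. That system satisfies (a), so $Y_k(S)$ and $Y_k(\hat S)$ lie in a fixed ball. Adding a common set does not increase the Hausdorff distance.

*Condition (c).* Take a lift $e$ in (5) for one of the two initial sets. The other set contains a point $x_0+e_0'$ with $P_oe_0'=0$. From $e_0'$, use the inputs $\delta_j'=0$ for $j<n$ and $\delta_j'=\delta_j$ for $j\ge n$.

By (B.3) and $CA^n=0$, we have $Ce_j'=0$ for $j<n+r$ and $Ce_j'=Ce_j$ afterwards. So the new path is feasible. Moreover, $e_k-e_k'=A^{k-n}(e_n-e_n')$, where $e_n-e_n'$ is uniformly bounded. The powers of $A$ are bounded because $A^n$ maps into $\ker P_o$. This bounds the gap.

### Necessity

If $A_{\bar o}$ is not marginally stable, choose $u\in\ker P_o$ with $A^ku$ unbounded, and let $S=\{x_0\}$. Then $\hat S=\{x_0+u\}$ gives an unbounded gap, and $\hat S=\{x_0,x_0+u\}$ gives unbounded diameters.

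From now on, assume that $A_{\bar o}$ is marginally stable and (a) fails. In all instances below, the true state and noises are zero and $S=\{0\}$.

*Step 1: A bounded path with an unbounded lift.* Since (B.1) fails, there are $|\lambda|=1$, a row vector $f$ with $fA_{\bar o}=\lambda f$, and complex vectors $\xi,\delta$ such that
$$\lambda\xi=A_o\xi+B_o\delta,\qquad f(A_{21}\xi+B_{\bar o}\delta)=1.$$
The complex path $\lambda^j(\xi,\delta)$ is bounded, and its lift with $z_0=0$ has $fz_j=j\lambda^{j-1}$. Its real or imaginary part is a bounded real path with an unbounded lift. Taking large balls for the ranges and for $\hat S$ gives unbounded diameters. This completes the proof of the last assertion of the theorem.

Now suppose that (b) and (c) also fail. If $B_o=0$, the failure of (b) gives such a path with $\delta=0$. Denote its lift by $\bar e$. Then $W_j=\{0\}$, $V_j=\{0,-C\bar e_j\}$ and $\hat S=\{0,\bar e_0\}$ give an unbounded gap. We may thus assume $B_o\neq0$.

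*Step 2: Generic bounded paths.* Let $\mathcal B$ be the Banach space of bounded real paths on $[0,\infty)$, with the supremum norm. Lift each path with $z_0=0$.

The Banach–Steinhaus theorem says that a family of bounded linear maps on a Banach space is either uniformly bounded or unbounded at every point of a dense $G_\delta$ set [9, Theorem 5.8]. Apply it to the maps $\pi\mapsto z_j$. By Step 1, the paths with unbounded lifts form a residual subset of $\mathcal B$. By Baire's theorem, we can choose such a path outside any prescribed countable family of closed nowhere dense sets. Kernels of non-zero continuous linear maps are sets of this kind.

For fixed $j$, the value $(\xi_j,\delta_j)$ of a path in $\mathcal B$ can be any point of $R\times\mathbb R^p$. To see this, steer from zero during $[j-n,j)$, apply $\delta_j$, and use the feedback $F$ afterwards. Then restrict to non-negative times. If $\xi_j=0$, the path can be taken to vanish before time $j$.

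*Step 3: Blocking the true filter.* Suppose that the ranges contain zero, are uniformly bounded, and satisfy
$$-G\delta\notin V_{j+r}\qquad\text{for all }j\ge0\text{ and }\delta\in W_j\setminus\{0\}.\tag{B.4}$$
For a lift starting at $e_0=0$, a first non-zero input at time $j$ violates feasibility at time $j+r$, by (B.2). So a path feasible on $[0,k]$ with such a lift has $\delta_j=0$ for $j\le k-r$. Hence $Z_k(S)$ stays in a fixed ball. It remains to arrange (B.4) while $Z_k(\hat S)$ leaves every ball.

*Step 4: At least two non-zero Markov parameters.* In this case $C_oA_o^r$ is non-zero on $R$. By Step 2, there is $\bar\pi\in\mathcal B$ with unbounded lift $\bar e$ such that $G\bar\delta_j\ne0$ and $CA^r\bar e_j\neq0$ for all $j$. Put
$$W_j=\{0,\bar\delta_j\},\qquad V_j=\{0,-C\bar e_j\},\qquad\hat S=\{0,\bar e_0\}.$$
Equation (B.2) gives (B.4), and $\bar e_k\in Z_k(\hat S)$. So the gap is unbounded.

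For Remark 2, suppose also that $\dim C_oR\ge2$. The non-zero spaces $\operatorname{ran}G$ and $C_oA_o^rR$ sum to $C_oR$. The Gram determinant of $G\delta_j$ and $C_oA_o^r\xi_j$ is therefore a non-zero continuous polynomial on $\mathcal B$, and its zero set is nowhere dense. We can thus make these two vectors linearly independent for every $j$. Then (B.4) still holds after replacing the three sets above by their convex hulls.

*Step 5: Exactly one non-zero Markov parameter.* Since (c) fails, $A_o$ is not nilpotent, and observability gives $CA^j\neq0$ for all $j$. Also, $A^rB$ maps into $\ker P_o$, so $\sup_j\|A^jB\|<\infty$. By Step 2, choose $\bar\pi\in\mathcal B$ with unbounded lift $\bar e$ and
$$G\bar\delta_j\notin\{0,CA^{j+r}\bar e_0\}\qquad(j\ge0).\tag{B.5}$$

For each integer $t\ge1$, replace the first $t$ inputs by zero. This changes $\bar e$ by a bounded sequence, so the new state has norm greater than $t$ at some time $k_t$.

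Next, move the initial state to a point $a_t$ within distance $1$ of $\bar e_0$. Choose it so that the norm at time $k_t$ still exceeds $t$ and, for all $j\le k_t$,
$$\|CA^j(a_t-\bar e_0)\|\le1/t,\qquad CA^ja_t\notin\{0,G\bar\delta_{j-r}\}.$$
This is possible because the last requirement excludes only finitely many proper affine subspaces. Call the resulting lift $e^t$.

Let $W_j=\{0,\bar\delta_j\}$, and let $V_j$ be the closure of $\{0\}\cup\{-Ce_j^t:k_t\ge j\}$. By (B.3), $Ce_j^t$ equals $CA^ja_t$ if $t>j-r$, and $CA^ja_t+G\bar\delta_{j-r}$ otherwise. For $j\ge r$, neither value equals $G\bar\delta_{j-r}$. By (B.5), neither does $0$ or the only possible accumulation point, $CA^j\bar e_0$. Thus (B.4) holds.

The sets $V_j$ are uniformly bounded because $CA^j\bar e_0=C\bar e_j-G\bar\delta_{j-r}$ is bounded. Let $\hat S$ be a ball containing $0$ and all $a_t$. Then $Z_{k_t}(\hat S)$ contains a point of norm greater than $t$, so the gap is unbounded. ∎

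## Appendix C. Proof of Proposition 2

We first show that the unreachable components of a feasible path are small. We then use a sequence of gates to switch on its reachable component gradually.

*Step 1: Distance from the boundary.* Put $b=2/\kappa_2$. Assumption 2 gives $\mathbb P(\eta_j=0)=0$ and $\mathbb P(\eta_j\le(j+1)^{-b})\le c_2(j+1)^{-2}$. By Borel–Cantelli, almost surely,
$$g_j(\pi)\le K(j+1)^b\|\pi_j\|\qquad\text{for all }j\text{ and all paths }\pi.\tag{C.1}$$

*Step 2: Decomposition of a path.* The non-zero eigenvalues of $A_F$ are the non-zero unreachable eigenvalues. Let $\Pi_s$ and $\Pi_u$ be its spectral projections for $0<|\lambda|<1$ and $|\lambda|\ge1$. Both vanish on $R$.

Every path satisfies $\xi_{j+1}=A_F\xi_j+B_o(\delta_j-F\xi_j)$, so $\xi_j-A_F^j\xi_0\in R$. Consequently $\Pi_s\xi_j=A_F^j\Pi_s\xi_0$, and likewise for the spectral projection of any set of non-zero eigenvalues. Thus
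$$\pi_j^s=(\Pi_s\xi_j,F\Pi_s\xi_j),\qquad\pi_j^u=(\Pi_u\xi_j,F\Pi_u\xi_j),\qquad\pi^R=\pi-\pi^s-\pi^u$$
are paths, and the states of $\pi^R$ lie in $R$ from time $n$ on.

Let $\pi$ be feasible on $[0,k]$ with $k\ge n$. By Lemma 1(i) and (C.1), for every $\rho_1>\rho_s$,
$$\|\pi_j^s\|+g_j(-\pi^s)\le K\rho_1^j\qquad(0\le j\le k),\tag{C.2}$$
uniformly in $k$ and $\pi$.

*Step 3: The component $\pi^u$ is small.* Consider first the eigenvalues with $|\lambda|>1$. Propagating backwards from $\|\xi_k\|\le M$ bounds their component of $\xi_j$ by $c\mu^{k-j}$, for some $\mu<1$.

For $|\lambda|=1$, let $\Pi_\lambda$ be the complex spectral projection. Then $j\mapsto\lambda^{-j}\Pi_\lambda\xi_j$ is a vector polynomial of degree less than $n$.

Take $\omega^\circ$ from Lemma 2 with $Y=\mathbb R^{n_o}$, and put $\alpha=1/(8n\kappa_1)$. Conditionally on the past, a block of $2n$ noise values is within $k^{-2\alpha}$ of $\omega^\circ$ with probability at least $ck^{-1/2}$. For large $k$, each of the $n$ intervals
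$$[(2l-1)k/(2n),\ lk/n],\qquad l=1,\dots,n,$$
contains at least $ck$ disjoint blocks. The probability that one of these intervals contains no block so close to $\omega^\circ$ is at most $ne^{-c\sqrt k}$.

Apply Borel–Cantelli and Lemma 2(i). Almost surely, for all large $k$, there are $n$ times in $[0,k]$, pairwise at least $k/(2n)$ apart, at which every feasible path has $\|\xi_j\|\le ck^{-\alpha}$. The Lagrange basis polynomials for these times are bounded by $(2n)^{n-1}$ on $[0,k]$. Hence $\|\Pi_\lambda\xi_j\|\le ck^{-\alpha}$ throughout $[0,k]$.

We conclude that $\|\pi_j^u\|\le c(\mu^{k-j}+k^{-\alpha})$. The second term is absent if no unreachable eigenvalue has modulus one. With $\beta=\min\{1/2,\alpha/(2b)\}$, inequality (C.1) gives, for either form of $T_k$,
$$\varepsilon_k:=\sup_\pi\max_{j\le T_k}\big(\|\pi_j^u\|+g_j(\pi^u)+g_j(-\pi^u)\big)\longrightarrow0.\tag{C.3}$$
The supremum is over all paths feasible on $[0,k]$.

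*Step 4: A sequence of gates.* By Assumption 2, the block $[3nl,3n(l+1))$, $l\ge1$, is a gate with conditional probability $q_l\ge q_0>0$ given the past, where $q_0$ is deterministic. Using independent auxiliary randomness, retain such a gate with probability $q_0/q_l$. The indicators of retained gates are then independent Bernoulli variables with parameter $q_0$.

By the strong law and Fubini's theorem, almost every noise realization has disjoint gates $I_i=[t_i,t_i+3n)$ with $t_1\ge n$ and
$$t_i/i\to D:=3n/q_0.$$
Define
$$\rho_0=\max\{\rho_s,(1-1/H)^{1/D}\}<1.\tag{C.4}$$
The rest of the proof is deterministic.

*Step 5: Construction of the companion.* Choose $\rho_0<\rho_1<\rho_2<\rho$, and put
$$\gamma=\rho_2^D,\qquad\nu=1-(1-\gamma)H\in(0,1),\qquad\theta_i=1-\gamma^i.$$
We have $\rho_1^{t_i}/\gamma^i\to0$. After discarding finitely many gates and renumbering, (C.2) therefore gives
$$g_j(-\pi^s)\le\nu\gamma^i/4\qquad(i\ge1,\ t_i\le j\le k),\tag{C.5}$$
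and still $t_i/i\to D$.

Let $I_1,\dots,I_N$ be the gates of this sequence contained in $[0,T_k]$. Take $k$ so large that $N\ge1$ and $\varepsilon_k\le\nu/4$. On each of these gates,
$$g_j(\pi^R)\le g_j(\pi)+g_j(-\pi^s)+g_j(-\pi^u)\le1+\nu/2.$$
Proposition 1 gives a path $\pi^{(i)}$ that vanishes before $I_i$, equals $\pi^R$ after $I_i$, and has gauge at most $H(1+\nu/2)$ on $I_i$. By Lemma 1(i), its norm on $I_i$ is at most $2HM$. Define
$$\pi'=\theta_N\pi^u+\sum_{i=1}^N(\theta_i-\theta_{i-1})\pi^{(i)}.$$
Its initial state is $\theta_N\Pi_u\xi_0$. This has norm at most $\varepsilon_k$, and is zero if $(A_o,B_o)$ is stabilizable.

*Step 6: Feasibility and distance.* Fix $j\le k$, and let $i$ be the number of gates among $I_1,\dots,I_N$ that lie entirely before $j$. Let $\chi=1$ if $i<N$ and $j\in I_{i+1}$, and $\chi=0$ otherwise. Then
$$\pi_j'=\theta_i(\pi_j-\pi_j^s)+(\theta_N-\theta_i)\pi_j^u+\chi(1-\gamma)\gamma^i\pi_j^{(i+1)}.\tag{C.6}$$
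We bound the gauges of the three terms.

- The first term vanishes if $i=0$. Otherwise (C.5) applies. In both cases its gauge is at most $1-\gamma^i+\nu\gamma^i/4$.
- The second term vanishes if $i=N$. Otherwise $j\le T_k$ and (C.3) applies. In both cases its gauge is at most $\nu\gamma^i/4$.
- The third term has gauge at most $(1-\nu)(1+\nu/2)\gamma^i\le(1-\nu/2)\gamma^i$.

These bounds sum to $1$, so $\pi'$ is feasible on $[0,k]$.

Equation (C.6) also gives $\|\pi_j-\pi_j'\|\le K(\gamma^i+\rho_1^j)$. By the definitions of $i$ and $N$, we have $\min\{j,T_k\}<t_{i+1}+3n$. Since $t_{i+1}/i\to D$ and $\rho_2<\rho$,
$$\gamma^i=\rho_2^{Di}\le K\rho^{t_{i+1}+3n}\le K\rho^{\min\{j,T_k\}}.$$
This proves (6). ∎

## Appendix D. Proof of Theorem 3

We work on the probability-one event of Appendix C. The ranges are regular, so $H=1$ and (C.4) gives $\rho_0=\rho_s$.

*Upper bound without unreachable eigenvalues of modulus one.* Here $T_k/k\to1$. For detectable systems, (8) holds for every $\rho\in(\rho_*,1)$. Hence $\limsup_kd_k^{1/k}\le\rho_*$ for all proper pairs.

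*Upper bound when $\rho_s=0$.* Now $\pi^s=0$. Let $I=[t,\tau)$ be the first gate among the blocks $[3nl,3n(l+1))$, $l\ge1$. Let $\pi$ be feasible on $[0,k]$. By (C.3) and openness of $\mathcal G$, two facts hold for all large $k$, uniformly in $\pi$:

- the path $\pi^u$ is feasible before $I$;
- the perturbed word $(\omega_j+\Lambda\pi_j^u)_{j\in I}$ lies in $\mathcal G$.

For this perturbed word, $\pi^R=\pi-\pi^u$ is feasible on $I$. Apply Proposition 1 with that word and $H=1$. It gives a path $\pi''$ that vanishes before $I$, equals $\pi^R$ after $I$, and satisfies $\omega_j+\Lambda\pi_j^u+\Lambda\pi_j''\in\Omega$ on $I$.

Thus $\pi'=\pi^u+\pi''$ is feasible on $[0,k]$, starts at $\Pi_u\xi_0$, and equals $\pi$ from time $\tau$ on. Lift both paths as in the proof of Theorem 2. Equation (7) and Lemma 1(i) give, for every proper pair and all large $k$,
$$d_k\le K\|A_{\bar o}^{k-\tau}\|.$$
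This proves the remaining upper bound in (ii). If $\rho_*=0$, then $A_{\bar o}$ is nilpotent, which proves sufficiency in (i).

*Proof of (iii).* Here $\pi^s=\pi^u=0$ and there is no unobservable state. The preceding construction works for every $k\ge\tau$ and gives $e_0'=0$ and $e_k'=e_k$. Hence $Z_k(S)\subseteq Z_k(\{x_0\})$, and the reverse inclusion follows from $x_0\in S$. Step 4 of Appendix C gives $\mathbb P(\tau>3n(l+1))\le(1-q_0)^l$.

*Lower bounds.* Choose a real $u\in\ker P_o$ with $\limsup_k\|A^ku\|^{1/k}=\rho(A_{\bar o})$. By Lemma 1(ii), a ball centered at $x_0$ and its translate by $u$ form a proper pair with this rate.

Next, suppose that $\rho_s>0$. Take a non-zero row vector $f$ with $fA_F=\lambda f$ and $|\lambda|=\rho_s$. Then $f=f\Pi_s$, and $f\xi_k=\lambda^kf\xi_0$ along every path. Choose a real $\zeta\in\operatorname{ran}\Pi_s$ with $f\zeta\ne0$. The path $(A_F^j\zeta,FA_F^j\zeta)$ decays exponentially. By (C.1), it is feasible at all times once $\zeta$ is scaled down sufficiently.

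Let $S$ be a ball centered at $x_0$, so small that $|fP_o(x-x_0)|\le|f\zeta|/2$ on $S$. Let $\hat S$ be a ball centered at $x_0$ that contains $x_0+P^{-1}(\zeta,0)$. Both are proper.

The function $x\mapsto|fP_o(x-x_k)|$ is at most $\rho_s^k|f\zeta|/2$ on $Z_k(S)$, and takes the value $\rho_s^k|f\zeta|$ on $Z_k(\hat S)$. Therefore
$$d_k\ge\frac{|f\zeta|}{2\|fP_o\|}\,\rho_s^k\qquad(k\ge0).$$
The two lower bounds prove necessity in (i) and complete (ii). ∎
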